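# The breakdown point of quartet-based summary methods and the loss of long branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Species trees are commonly inferred by choosing the tree that shares the most quartets with a set of gene trees, as in ASTRAL. We ask what proportion of the gene trees must lack a split before this tree can lack it too. Consider binary gene trees on a common taxon set, and a split with $a$ taxa on one side and $2\le b\le a$ on the other. We show that the answer is exactly $\kappa_0=3b/(2(a+3b-2))$ if $b=2$ or $a(a-4)\ge 3b^2$. It is strictly smaller if $a(a-2)<3b(b-2)$, but always exceeds $4\kappa_0/5$. For example, on 302 taxa a cherry present in 100 of 101 gene trees can be lost. For rooted triplets we find the exact threshold for every clade size. We then turn to the multispecies coalescent. Let a branch have $b\ge2$ taxa below it and $a\ge2$ elsewhere, with $b\le18a$. In every species tree, the exponential rate at which the probability of missing this branch decays is $\kappa_0L+O(1)$ as its length $L$ grows with the other lengths fixed. For larger clades we find the coefficient to within 1%. Finally, we construct species trees for which, in the large-sample limit, almost every wrong output lacks a prescribed number of arbitrarily long branches.

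**Keywords:** species tree, quartet median, breakdown point, large deviations, multispecies coalescent

**MSC Classification:** 05C05, 60F10, 60J90, 92D15

## 1 Introduction

The genes carried by a group of species do not all share one history. Incomplete lineage sorting (Maddison, 1997), usually modelled by the multispecies coalescent (MSC, Rannala & Yang, 2003), makes gene trees differ from each other and from the species tree. Summary methods respond by building a tree for each gene and combining the results.

One of the most widely used is ASTRAL (Mirarab et al., 2014), which seeks the tree agreeing with the largest number of gene tree quartets. This is a median of the gene trees under the quartet distance (Bansal, Dong, & Fernández-Baca, 2011). Throughout, 'ASTRAL' means any method that solves this optimisation problem exactly, with ties broken arbitrarily. All input trees are binary and contain all the taxa.

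ASTRAL is statistically consistent under the MSC. Shekhar, Roch, and Mirarab (2018) bounded the number of genes it needs, and Hill, Legried, and Roch (2020) did so in the presence of duplication and loss. Roch (2013) computed large-deviation rates for several methods on three taxa. Chan, Li, and Scornavacca (2022) found the exact rate at which the error probability of ASTRAL decays on four taxa, and bounded it for larger trees.

These results count a tree as either right or wrong, and are governed by its hardest branches. Their picture of an error is local: the lower bound of Chan et al. comes from a nearest-neighbour interchange on a single branch. This leaves open what an error can do to the easy branches. If almost all gene trees contain a split, must the inferred tree contain it?

For the Robinson–Foulds distance the answer is classical, as a median contains every split found in more than half of the input trees (Barthélemy & McMorris, 1986). For the quartet distance, the closest work we know is that of Lafond and Scornavacca (2019). They showed that even a quartet displayed by every input tree can be absent from the optimal trees. We are not aware of a corresponding threshold for splits. The question is also analogous to that of the edge radius of distance methods (Atteson, 1999; Mihaescu, Levy, & Pachter, 2009). We borrow the term 'breakdown point' from robust statistics (Donoho & Huber, 1983).

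In this paper, we first determine the breakdown point of a split. A simple formula is exact until the smaller side holds about $1/(1+\sqrt3)\approx36.6\%$ of the taxa, and ceases to be exact beyond that point. In the remaining range we prove only that the true value exceeds four fifths of the formula. We then show that the same formula gives the leading term of the error exponent of a long branch under the MSC, in every species tree, provided that the clade below the branch holds at most $18/19$ of the taxa. Lastly, we show that the loss of long branches can be the dominant way in which ASTRAL fails.

## 2 The breakdown point of a split

Unless stated otherwise, trees are unrooted and binary, on a set of $n$ taxa. Let $\langle G,T\rangle$ be the number of quartets on which $G$ and $T$ agree. A *profile* is a probability distribution $\nu$ on trees, such as the empirical distribution of the gene trees. A tree $T$ is *optimal* for $\nu$ if it maximises the score $\sum_G\nu(G)\langle G,T\rangle$.

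Fix a split $A|B$ with $|A|=a\ge2$ and $|B|=b\ge2$. We write $u,u'$ for members of $A$ and $v,v'$ for members of $B$. A tree is *good* if it contains the split, and *bad* otherwise.

**Definition 1** *Let $F$ be the closed set of profiles for which some bad tree is optimal. The breakdown point $\kappa(a,b)$ is the minimum, over $\nu\in F$, of the total weight that $\nu$ gives to bad trees. We also set*

$$\kappa_0(a,b)=\frac{3b}{2(a+3b-2)}=\frac1{2(1+\rho_0)},\qquad \rho_0=\frac{a-2}{3b}.$$

Ties do not affect this threshold. Write $\mathbf 1_T$ for the profile concentrated on $T$. If $T$ is optimal for $\nu$, then for $0<t\le1$ it is the unique optimal tree for $(1-t)\nu+t\mathbf 1_T$ and for all nearby profiles. These include profiles with rational weights, which come from finite lists of gene trees.

**Theorem 1** *Let $a\ge b\ge2$. Then $\frac45\kappa_0<\kappa\le\kappa_0$. Moreover,*

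1. *$\kappa=\kappa_0$ if $b=2$ or $a(a-4)\ge3b^2$;*
2. *$\kappa<\kappa_0$ if $a(a-2)<3b(b-2)$.*

The proof uses three lemmas, none of which assumes $a\ge b$. For a triple of taxa $\tau$ and a further taxon $z$, let $T(\tau,z)$ be the member of $\tau$ paired with $z$ in the quartet that $T$ induces on $\tau\cup\{z\}$. We measure how far $T$ is from being good by three sets:

- $\mathcal K(T)$, the sets $\{u,u',v,v'\}$ on which $T$ does not display $uu'|vv'$;
- $\mathcal U(T)$, the pairs $(\tau,\{v,v'\})$ with $\tau\subseteq A$ and $T(\tau,v)\ne T(\tau,v')$;
- $\mathcal V(T)$, the pairs $(\sigma,\{u,u'\})$ with $\sigma\subseteq B$ and $T(\sigma,u)\ne T(\sigma,u')$.

Denote their sizes by $K,U,V$. All three vanish for a good tree, and $K>0$ for a bad tree (see Semple & Steel, 2003). For bad $T$ and any $G$, define

$$\rho(T)=\frac1K\left(\frac Ub+\frac Va\right),$$

$$\omega(G,T)=|\mathcal K(G)\cap\mathcal K(T)|+\frac{|\mathcal U(G)\cap\mathcal U(T)|}{b}+\frac{|\mathcal V(G)\cap\mathcal V(T)|}{a}.$$

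We compare $T$ with the following good trees. For $u\in A$ and $v\in B$, take the restrictions of $T$ to $A\cup\{v\}$ and to $B\cup\{u\}$. Delete the leaf $v$ from the first and the leaf $u$ from the second, and join their former neighbours by an edge. The resulting tree $T^{u,v}$ agrees with $T$ on $A$ and on $B$. It places all of $B$ where $T$ places $v$, and all of $A$ where $T$ places $u$.

**Lemma 2** *If a bad tree $T$ is optimal for $\nu$, then $\sum_G\nu(G)\,\omega(G,T)\ge K/2$.*

*Proof* We show that every tree $G$ satisfies

$$\langle G,T\rangle-\frac1{ab}\sum_{u,v}\langle G,T^{u,v}\rangle\le2\omega(G,T)-K.\tag{1}$$

The lemma follows, since the $\nu$-average of the left side is nonnegative.

Quartets within $A$ or within $B$ contribute nothing to the left side. A quartet with two taxa on each side contributes only if it lies in $\mathcal K(T)$. It then contributes $-1$ if it is not in $\mathcal K(G)$, and at most $1$ if it is. These quartets therefore contribute at most $2|\mathcal K(G)\cap\mathcal K(T)|-K$.

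Now fix a triple $\tau\subseteq A$, and write $t_v=T(\tau,v)$ and $g_v=G(\tau,v)$. Using square brackets for indicators, the $b$ quartets $\tau\cup\{v\}$ contribute

$$\sum_v\Big([g_v=t_v]-\frac1b\sum_{v'}[g_v=t_{v'}]\Big)
=\frac1b\sum_{\{v,v'\}}\Big([g_v=t_v]+[g_{v'}=t_{v'}]-[g_v=t_{v'}]-[g_{v'}=t_v]\Big).$$

Each summand on the right is at most 2, and vanishes if $t_v=t_{v'}$ or $g_v=g_{v'}$. Summing over $\tau$ gives at most $\frac2b|\mathcal U(G)\cap\mathcal U(T)|$. Quartets with three taxa in $B$ are symmetric, and (1) follows. □

To bound $\rho(T)$, fix a pair $\{v,v'\}$ and divide $A$ into *blocks* according to the vertex at which each taxon joins the path from $v$ to $v'$. Then $\{u,u',v,v'\}\in\mathcal K(T)$ exactly when $u$ and $u'$ lie in different blocks. Likewise, $(\tau,\{v,v'\})\in\mathcal U(T)$ exactly when $\tau$ meets three blocks.

Let $U'$ count the pairs $(\tau,\{v,v'\})$ for which $\tau$ meets exactly two blocks. Counting the ways to add a member of $A$ to an element of $\mathcal K(T)$ gives $(a-2)K=3U+2U'$. Together with the symmetric count, this yields

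$$U\le\frac{a-2}3K,\qquad V\le\frac{b-2}3K,\qquad \rho(T)-\rho_0=\frac1K\left(\frac Va-\frac{2U'}{3b}\right).\tag{2}$$

The next lemma controls the sign of the last expression. It is proved in Appendix A.

**Lemma 3** *If $a(a-4)\ge3b^2$, then $3bV\le2aU'$ for every tree.*

Conversely, Lemma 2 is sharp for a simple class of trees. Call $T$ *two-ended* if the members of $B$ attach to at most two edges of the restriction $T|_A$, and the members of $A$ attach to at most two edges of $T|_B$.

**Lemma 4** *Let $T$ be bad and two-ended, and let $\epsilon=1/(2(1+\rho(T)))$. Then $F$ contains a profile with weight $\epsilon$ on $T$ and all remaining weight on good trees.*

*Proof* Partition $B$ into nonempty sets $B_1,B_2$, of sizes $b_1,b_2$, so that all members of each set attach to one edge of $T|_A$. The two edges may coincide. Partition $A$ into $A_1,A_2$ in the same way. Put

$$x_i=\frac12-\frac{\epsilon b_i}b,\qquad y_i=\frac12-\frac{\epsilon|A_i|}a.$$

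These numbers are nonnegative because $\epsilon\le\frac12$, and $x_1+x_2=y_1+y_2=1-\epsilon$. Give weight $\epsilon$ to $T$. For each $i,j\in\{1,2\}$, give weight $x_iy_j/(1-\epsilon)$ to a tree $T^{u,v}$ with $v\in B_i$ and $u\in A_j$.

We compare the score of $T$ with that of an arbitrary good tree $H$. On quartets within $A$ or within $B$, the whole profile agrees with $T$, so $T$ loses nothing. The same holds for the quartets $\tau\cup\{v\}$ when $\tau\subseteq A$ and $T(\tau,v)$ is independent of $v$.

For any other triple $\tau\subseteq A$, the value of $T(\tau,v)$ is some $t_1$ on $B_1$ and some $t_2\ne t_1$ on $B_2$. Such a triple contributes $b_1b_2$ to $U$. The tree $H$ pairs every $v$ with the same member of $\tau$. Over these $b$ quartets it scores $bx_i+\epsilon b_i=b/2$ if that member is $t_i$, and zero otherwise. The tree $T$ scores

$$\sum_i b_i(x_i+\epsilon)=\frac b2+\frac{2\epsilon b_1b_2}b.$$

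Hence $T$ gains at least $2\epsilon U/b$ on quartets with three taxa in $A$. Symmetrically, it gains at least $2\epsilon V/a$ on those with three taxa in $B$.

On the remaining quartets, $T$ and $H$ differ only on $\mathcal K(T)$, where $T$ loses $(1-2\epsilon)K$ in total. The net gain is at least $2\epsilon(1+\rho(T))K-K=0$. No good tree outscores $T$, so some bad tree is optimal. □

We write $[Z_1,\dots,Z_m]$ for the caterpillar carrying $Z_1,\dots,Z_m$ in this order, where a set of taxa stands for any rooted binary tree on that set. Caterpillars of this kind, with input trees arranged to cancel each other's votes, also appear in the NP-hardness proof of Lafond and Scornavacca (2019).

*Proof of Theorem 1* We have $\omega(G,T)=0$ for good $G$, and $\omega(G,T)\le(1+\rho(T))K$ for all $G$. Lemma 2 therefore gives

$$\kappa\ge\min_{T\text{ bad}}\frac1{2(1+\rho(T))}.\tag{3}$$

By (2), $\rho(T)\le\rho_0+(b-2)/(3a)$. Put $t=(b-2)/(3b)<\frac13$. Since $a\ge b$, we have $(b-2)/(3a)\le t\le\rho_0$, and so

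$$\frac{\kappa_0}{\kappa}\le1+\frac t{1+t}<\frac54.$$

Under the conditions of part 1, either $V=0$ or Lemma 3 applies. Then $\rho(T)\le\rho_0$ by (2), and (3) gives $\kappa\ge\kappa_0$.

For the upper bound, divide $B$ into two nonempty sets and let

$$T_0=[B_1,u_1,\dots,u_a,B_2].$$

This tree is bad and two-ended, and has $V=0$. For each pair $\{v,v'\}$, either there is one block or all blocks are singletons, so $U'=0$. Thus $\rho(T_0)=\rho_0$, and Lemma 4 gives $\kappa\le\kappa_0$.

In part 2 we have $b\ge3$. Take $B=B_1\cup\{v_1,v_2\}$ and

$$T_1=[B_1,u_1,\dots,u_{a-1},v_1,v_2,u_a],$$

which is again bad and two-ended. Only triples $\{v,v_1,v_2\}$ with $v\in B_1$ contribute to $V$, so $V=(b-2)(a-1)$. Only the pair $\{v_1,v_2\}$ contributes to $U'$, so $U'=\binom{a-1}2$. By (2),

$$\rho(T_1)-\rho_0=\frac{a-1}K\left(\frac{b-2}a-\frac{a-2}{3b}\right)>0.$$

Lemma 4 now gives $\kappa<\kappa_0$. □

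**Note.** For a cherry, the breakdown point is $3/(n+2)$, and the construction is easy to check by hand. Take one copy of $T_0=[v,u_1,\dots,u_{n-2},v']$, and $m$ copies of each of

$$[\{v,v'\},u_1,\dots,u_{n-2}]\quad\text{and}\quad[u_1,\dots,u_{n-2},\{v,v'\}].$$

Then $T_0$ agrees with at least $\binom{n-2}3-(2m-1)\binom{n-2}2$ more input quartets than any tree containing the cherry. This is positive when $n\ge6m+2$, so one dissenting tree can outvote two others on 8 taxa, or 100 others on 302 taxa. Restricting the search to splits of the input trees does not help, since $T_0$ is one of them.

The breakdown point gives the best possible exponential bound that depends only on the sizes of the two sides and the probability of the split. It applies to any gene evolution process, with or without gene tree error. Let $P_N$ be the probability that ASTRAL misses $A|B$ when given $N$ independent gene trees with law $\mu$.

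We use Sanov's theorem (Dembo & Zeitouni, 1998, Theorem 2.1.10). For a set $\Gamma$ of profiles on the support of $\mu$, the probability that the empirical profile lies in $\Gamma$ decays at an exponential rate between $\inf_\Gamma D(\nu\|\mu)$ and $\inf_{\Gamma^\circ}D(\nu\|\mu)$. Here $D$ is relative entropy and $\Gamma^\circ$ is the interior of $\Gamma$ among such profiles.

**Corollary 5** *Suppose that a gene tree lacks $A|B$ with probability $\delta$, where $0<\delta<\kappa=\kappa(a,b)$. Then for all $N$,*

$$\ln P_N\le-N\left[\kappa\ln\frac\kappa\delta+(1-\kappa)\ln\frac{1-\kappa}{1-\delta}\right].$$

*For each such $\delta$, there is a gene tree law for which the two sides are asymptotically equal.*

*Proof* Missing the split requires at least $\kappa N$ bad gene trees, so the inequality is Chernoff's bound for the binomial distribution.

Now take a profile attaining $\kappa$, with a bad optimal tree $T$. Replacing each of its bad trees by $T$ keeps $T$ optimal, because $\langle T,T\rangle-\langle T,H\rangle\ge\langle G,T\rangle-\langle G,H\rangle$ for all $G$ and $H$. We may therefore write the profile as $\nu=(1-\kappa)\nu_0+\kappa\mathbf 1_T$, with $\nu_0$ supported on good trees.

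Let $\mu=(1-\delta)\nu_0+\delta\mathbf 1_T$. Then $D(\nu\|\mu)$ is the bracketed expression. Applying Sanov's theorem to a neighbourhood of $(1-t)\nu+t\mathbf 1_T$ and letting $t\to0$ gives the matching lower bound. □

Some methods maximise agreement with rooted triplets instead (e.g., Islam et al., 2020). For these, one formula covers every clade size. The proof is in Appendix B.

**Theorem 6** *For rooted binary trees on $n$ taxa, scored by the number of shared triplets, the breakdown point of a clade of size $2\le b\le n-1$ is $b/(n+b-1)$.*

## 3 Long branches under the multispecies coalescent

We now generate the gene trees under the MSC, with one lineage per species. The species tree $S$ is rooted and binary, with positive and finite internal branch lengths in coalescent units. A quartet whose internal path has length $l$ is displayed correctly with probability $p=1-\frac23e^{-l}$, and in each other way with probability $r=\frac13e^{-l}$ (Allman, Degnan, & Rhodes, 2011).

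On four taxa, the growth constant of Chan et al. (2022) can be written as $\ln(r+2\sqrt{pr})$. A branch of length $L$ is therefore missed at exponential rate $L/2+O(1)$. The following theorem shows what replaces the factor $\frac12$ in a larger tree. Here $b$ is the size of the clade below the branch, and may exceed $a$.

**Theorem 7** *Let $y$ be a branch of $S$ with length $L$, with $b\ge2$ taxa below it and $a\ge2$ taxa elsewhere. Let $P_N$ be the probability that ASTRAL misses its split. Then $I_y=-\lim_N\frac1N\ln P_N$ exists. As $L\to\infty$ with all other lengths fixed,*

$$I_y=\lambda(a,b)\,L+O(1),$$

*where $\lambda$ depends only on $a$ and $b$. If $b\le18a$, then*

$$\lambda(a,b)=\kappa_0(a,b)=\frac{3b}{2(a+3b-2)}.$$

*If $b>18a$, then $\lambda(a,b)$ is within 1% of $\min\left\{\kappa_0(a,b),\ \dfrac{27a}{2(9a+b)}\right\}$.*

*Proof* Let $B$ be the clade below $y$, and let $\mu$ be the gene tree law. The profiles whose optimal trees are all bad form an open subset of $F$, which is dense in $F$ by the remark after Definition 1. Since $\mu$ has full support, $D(\cdot\|\mu)$ is continuous. Sanov's theorem gives

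$$I_y=\min_{\nu\in F}D(\nu\|\mu).$$

We first estimate $\mu$. The maximal pendant subtrees of $G$ whose leaves all lie in $B$ partition $B$. Let $k(G)$ be their number, so that $k(G)=1$ exactly when $G$ is good. This is the count used for deep coalescence by Than and Nakhleh (2009). We claim that, with $k=k(G)$,

$$\ln\mu(G)=-\binom k2L+O(1).\tag{4}$$

To produce $G$, at least $k$ lineages must leave the top of $y$. So some $k$ of the sampled lineages undergo no coalescence with each other in $y$, which has probability at most $\binom bke^{-\binom k2L}$.

Conversely, $G$ is produced if all of the following occur:

- there is no coalescence in any non-root population other than $y$;
- the $k$ maximal subtrees are formed in the first unit of time of $y$, with no other coalescence in that time;
- these $k$ lineages do not coalesce in the rest of $y$;
- the root population completes $G$.

The third event has conditional probability $e^{-\binom k2(L-1)}$. The others have conditional probabilities bounded below independently of $L\ge1$. This proves (4). As the entropy of a profile is bounded, we obtain $I_y=\lambda L+O(1)$, where

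$$\lambda=\min_{\nu\in F}\sum_G\nu(G)\binom{k(G)}2.$$

To bound $\lambda$ from below, let $T$ be bad and optimal for $\nu$, and let $k=k(G)\ge2$. We claim that

$$|\mathcal V(G)\cap\mathcal V(T)|\le\frac{(k-2)b}9K.\tag{5}$$

Fix $\{u,u'\}$, and form the graph on $B$ in which $v$ and $v'$ are adjacent when $\{u,u',v,v'\}\in\mathcal K(G)\cap\mathcal K(T)$. This graph is $k$-partite, with the maximal subtrees of $G$ as its parts. If $(\sigma,\{u,u'\})\in\mathcal V(G)\cap\mathcal V(T)$, then $\sigma$ is a triangle in it.

Suppose that three parts, of sizes $b_1,b_2,b_3$, span $t$ triangles and have $e_{12},e_{13},e_{23}$ edges between them. Then $t\le e_{12}b_3$, and similarly for the other two pairs. Hence

$$\frac{9t}b\le t\left(\frac1{b_1}+\frac1{b_2}+\frac1{b_3}\right)\le e_{12}+e_{13}+e_{23}.$$

Each edge belongs to $k-2$ triples of parts. Summing over these triples, and then over $\{u,u'\}$, proves (5).

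Put $\gamma=b/(9a)$. By (2) and (5),

$$\omega(G,T)\le\big(1+\rho_0+(k-2)\gamma\big)K.$$

For integers $k\ge3$, both $1$ and $k-2$ are at most $\frac13\binom k2$. So for every $G$, good or bad,

$$\omega(G,T)\le\max\left\{1+\rho_0,\ \frac{1+\rho_0+\gamma}3\right\}\binom{k(G)}2K.$$

Lemma 2 now gives

$$\lambda\ge\min\left\{\kappa_0,\ \frac3{2(1+\rho_0+\gamma)}\right\}.\tag{6}$$

For the upper bound, $k(T_0)=2$, so Lemma 4 gives $\lambda\le\kappa_0$. If $b\le18a$, then $\gamma\le2\le2(1+\rho_0)$. The minimum in (6) is then $\kappa_0$, and $\lambda=\kappa_0$.

Suppose instead that $b>18a$. Divide $A$ into two nonempty sets, and divide $B$ into three sets with sizes $b_1,b_2,b_3$ as equal as possible. The tree

$$T_2=[A_1,B_1,B_2,B_3,A_2]$$

is bad and two-ended, with $k(T_2)=3$ and

$$U=0,\qquad K=|A_1||A_2|(b_1b_2+b_1b_3+b_2b_3),\qquad V=|A_1||A_2|\,b_1b_2b_3.$$

With $j=\lfloor b/3\rfloor\ge12$, we have

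$$b\sum_i\frac1{b_i}\le9+\frac2{j(j+1)}\le9\left(1+\frac1{702}\right).$$

Thus $\rho(T_2)\ge\gamma/(1+\frac1{702})$, and Lemma 4 gives $\lambda\le(1+\frac1{702})\frac3{2(1+\gamma)}$.

On the other hand, $\rho_0<\frac1{54}$ and $\gamma>2$, so $1+\rho_0+\gamma\le(1+\frac1{162})(1+\gamma)$. Since $\frac3{2(1+\gamma)}=\frac{27a}{2(9a+b)}$, these estimates, together with (6) and $\lambda\le\kappa_0$, complete the proof. □

**Note.** For the branch above a cherry, the rate is $3L/(n+2)+O(1)$. The coefficient is smaller than on four taxa by the factor $(n+2)/6$, whatever the shape and other branch lengths of the species tree. The formula is also exact for balanced splits, although $\kappa<\kappa_0$ for these when $b\ge3$. The reason is that a tree such as $T_1$ needs three lineages to survive the branch, and so is three times as costly as $T_0$ on the exponential scale.

## 4 The typical wrong tree

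Theorem 7 concerns an event that may be much rarer than an error elsewhere in the tree. One might still expect that, given an error, only the shortest branch is affected. We now show that this can fail badly.

**Theorem 8** *Let $0<l<L$ and $d\ge1$. There is a species tree whose shortest internal branch, as an unrooted tree, has length $l$, and for which under the MSC*

$$\lim_{N\to\infty}P\big(\text{ASTRAL misses at least }d\text{ branches of length }L\ \big|\ \text{ASTRAL is wrong}\big)=1.$$

*Proof* Let $S=((A_1,A_2),(A_3,B))$, where the two branches at the root have length $l/2$. The clade $B$ is a complete binary tree on $2^d$ taxa, whose stem and internal branches have length $L$. Each $A_i$ has $W\ge2$ taxa, and its stem and internal branches have length $\Lambda>L$. We will choose first $W$ and then $\Lambda$ to be large.

Call a tree *regular* if it contains all the branches of length $\Lambda$. Contracting each $A_i$ to a leaf identifies the regular trees with a finite set that does not depend on $W$. For regular $T$ and $v\in B$, let $T(v)\in\{1,2,3\}$ index the clade with which $v$ is paired in the quartet on $A_1,A_2,A_3,v$. Let

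$$M(T)=\{v\in B:T(v)\ne3\}.$$

If $M(T)=\{v\}$, then $T$ lacks every subclade of $B$ that contains $v$ and another taxon, including $B$ itself. These correspond to $d$ branches of length $L$. It therefore suffices to show that, given an error, the output is regular with $|M|=1$ with probability tending to 1.

For $T\ne S$, define

$$\Delta_T=\langle G,S\rangle-\langle G,T\rangle,\qquad \varphi(T)=\inf_{\theta\ge0}E\,e^{-\theta\Delta_T},$$

where $G$ is a random gene tree. By Chernoff's bound, ASTRAL returns $T$ with probability at most $\varphi(T)^N$. The variable $\Delta_T$ has positive mean and takes negative values. By Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), $T$ strictly outscores $S$ with probability $\varphi(T)^{N+o(N)}$.

We also use the following continuity property. The infimum defining $\varphi$ is continuous in the values and probabilities of a finitely supported variable, at any variable that is negative with positive probability. Indeed, near such a variable $\theta$ can be restricted to a fixed compact interval.

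Let $p=1-\frac23e^{-l}$ and $r=\frac13e^{-l}$. Let $\varphi_0$ be the minimum of $pe^{-\theta}+re^\theta+r$, attained at $\theta_0>0$. There are three kinds of wrong output to consider.

*Regular trees with $M(T)=\emptyset$.* Every quartet on which $T$ differs from $S$ has at most one taxon from each $A_i$, and at least two from $B$. Its internal path in $S$ therefore has length at least $L$. Write $\Delta_T$ as a sum over these $m$ quartets, and apply convexity at $\theta=\theta_0/m$. This gives

$$\varphi(T)\le\left(1-\tfrac23e^{-L}\right)e^{-\theta_0}+\tfrac13e^{-L}\left(e^{\theta_0}+1\right)=:\varphi_1.$$

This expression decreases strictly with $L$, so $\varphi_1<\varphi_0$. The bound holds for all $W$ and $\Lambda$.

*Regular trees with $M(T)\ne\emptyset$.* As $\Lambda\to\infty$ with $W$ fixed, the gene tree law converges to a law $\mu_\infty$ on regular trees. After contraction, this is the MSC on the contracted species tree. It has full support and does not depend on $W$. Under $\mu_\infty$,

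$$\frac{\Delta_T}{W^3}=\sum_{v\in M(T)}X_v+O(1/W),\qquad X_v=[G(v)=3]-[G(v)=T(v)].$$

This holds because quartets with two taxa from one $A_i$ contribute nothing, and only $O(W^2)$ of the others have two or more taxa in $B$. Each $X_v$ takes the values $1,-1,0$ with probabilities $p,r,r$.

If $|M(T)|=1$, it follows that $\varphi(T)\to\varphi_0$ under $\mu_\infty$ as $W\to\infty$. If $|M(T)|=m\ge2$, full support implies that the $X_v$ are not almost surely equal. Strict convexity then gives

$$E\exp\Big(-\frac{\theta_0}m\sum_{v\in M(T)}X_v\Big)<\frac1m\sum_{v\in M(T)}E\,e^{-\theta_0X_v}=\varphi_0,$$

so the limit of $\varphi(T)$ is strictly less than $\varphi_0$.

Choose $\psi<\varphi_0$ larger than $\varphi_1$ and than all of these finitely many smaller limits. Fix a regular tree $T^*$ with $|M(T^*)|=1$. Take $W$ so large that, under $\mu_\infty$, we have $\varphi(T^*)>\psi$, and $\varphi(T)<\psi$ whenever $|M(T)|\ge2$. By continuity, these inequalities persist for all sufficiently large finite $\Lambda$.

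*Trees that are not regular.* With $W$ fixed, Theorem 1 gives a positive lower bound $\kappa_*$ for the breakdown points of all splits. A gene tree lacks a given branch of length $\Lambda$ with probability at most $\binom n2e^{-\Lambda}$. For large $\Lambda$, ASTRAL therefore misses that branch with probability at most

$$2^N\left(\tbinom n2e^{-\Lambda}\right)^{\kappa_*N}\le\psi^N.$$

Thus all wrong outputs other than regular trees with $|M|=1$ have total probability $O(\psi^N)$. The error probability is at least $\varphi(T^*)^{N+o(N)}$, and $\varphi(T^*)>\psi$. The result follows. □

On four taxa, the mean Robinson–Foulds distance to the true tree is twice the error probability, as Chan et al. (2022) observe. For the trees of Theorem 8, the ratio of these two quantities has lower limit at least $2d$. It is therefore unbounded over species trees, even when the shortest branch length is fixed.

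## 5 Discussion

We have shown that the quartet score protects a small clade only in proportion to its share of the taxa. A cherry is defended by about $n^2/2$ quartets, while about $n^3/3$ quartets decide where its two members are placed. When the gene trees that contain the cherry disagree about its position, a few dissenting trees can settle that position differently for each member. Theorems 1 and 6 measure this effect, and Theorem 7 shows that it governs the rate at which long branches are lost under the MSC.

Theorem 8 exhibits a related effect. Moving a whole clade across a short branch requires an unusual sample for all of its members on average, whereas moving one taxon requires it for that taxon alone. When the surrounding clades are large, this saving outweighs the cost of breaking several long branches.

There is a simple safeguard, which is to optimise only over trees that contain every majority split of the gene trees. A split is then missed only if at least half of the gene trees lack it, and so a long branch is missed at rate at least $L/2-O(1)$. The method remains consistent under the MSC, because a split with probability greater than $\frac13$ belongs to the species tree (Allman, Degnan, & Rhodes, 2018).

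Our results do not say how often these losses occur in real data. Theorems 1 and 6 concern worst-case inputs. The $O(1)$ term in Theorem 7 depends on the rest of the species tree and may be large, and the trees of Theorem 8 are specially constructed.

Two constants remain undetermined. We do not know the exact value of $\kappa(a,b)$ for nearly balanced splits, where Theorem 1 shows that the simple formula fails, nor that of $\lambda(a,b)$ for $b>18a$. It would also be interesting to know whether the typical wrong tree under the MSC is always one subtree prune and regraft move from the species tree.

## Appendix A Proof of Lemma 3

We write $V$ and $U'$ as sums over the internal vertices of $T$, and compare them vertex by vertex. Deleting an internal vertex leaves three components. Let the $i$th contain $\alpha_i$ members of $A$ and $\beta_i$ members of $B$. Put

$$e_2=\alpha_1\alpha_2+\alpha_1\alpha_3+\alpha_2\alpha_3,\qquad e_3=\alpha_1\alpha_2\alpha_3,\qquad w_i=\alpha_i(\alpha_i-1)(a-\alpha_i).$$

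Assign $(\sigma,\{u,u'\})\in\mathcal V(T)$ to the median vertex of $\sigma$. At that vertex, $\sigma$ has one member in each component, and $u,u'$ lie in different components. Each vertex thus contributes $\beta_1\beta_2\beta_3e_2$ to $V$.

Assign a pair $(\tau,\{v,v'\})$ counted by $U'$ to the vertex at which two members of $\tau$ join the path from $v$ to $v'$. Those two members lie in one component, $v$ and $v'$ lie one in each of the other two, and the third member of $\tau$ lies outside the first component. Each vertex thus contributes

$$w_1\beta_2\beta_3+w_2\beta_1\beta_3+w_3\beta_1\beta_2$$

to $2U'$. Vertices with some $\beta_i=0$ contribute nothing to $V$. It therefore suffices to prove, when all $\beta_i>0$, that

$$a\sum_i\frac{w_i}{\beta_i}\ge3b\,e_2.\tag{7}$$

We first show that

$$\Big(\sum_i\sqrt{w_i}\Big)^2\ge(a-4)e_2.\tag{8}$$

Expanding gives $\sum_iw_i=(a-2)e_2-3e_3$, which proves (8) if $e_3=0$. Otherwise every $\alpha_i\ge1$, and $w_i\ge(\alpha_i-1)^2\alpha_k$ for each $k\ne i$. Writing $k$ for the index other than $i$ and $j$, we get

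$$\sum_{i<j}\sqrt{w_iw_j}\ge\sum_{i<j}(\alpha_i-1)(\alpha_j-1)\alpha_k=3e_3-2e_2+a.$$

The left side of (8) is at least $\sum_iw_i+\sum_{i<j}\sqrt{w_iw_j}\ge(a-4)e_2+a$, which proves (8).

By the Cauchy–Schwarz inequality and the hypothesis $a(a-4)\ge3b^2$,

$$a\sum_i\frac{w_i}{\beta_i}\ge\frac ab\Big(\sum_i\sqrt{w_i}\Big)^2\ge\frac{a(a-4)}b\,e_2\ge3b\,e_2.$$

This is (7). □

## Appendix B Proof of Theorem 6

Attach an extra leaf $o$ to the root of every tree. Let $B$ be the clade, and let $A$ consist of $o$ and the other $n-b$ taxa. Rooted triplets become the quartets containing $o$, and the clade becomes the split $A|B$. Restrict $\mathcal K$ to quartets containing $o$, and restrict $\mathcal U$ to triples $\tau$ containing $o$. We still have $K>0$ for a bad tree, since $B$ is a clade exactly when every triplet $vv'|u$ is displayed.

Repeat the proof of Lemma 2, averaging the trees $T^{o,v}$ over $v$ alone. These agree with $T$ on $B\cup\{o\}$, so the term involving $\mathcal V$ disappears. As in (3), any profile with a bad optimal tree $T$ gives bad trees a weight of at least

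$$\frac1{2\big(1+U/(bK)\big)}.\tag{9}$$

Fix a pair $\{v,v'\}$, and suppose that $j\le n-b$ members of $A$ lie outside the block containing $o$. This pair contributes $j$ to $K$ and at most $\binom j2$ to $U$. Hence $U\le\frac12(n-b-1)K$, and (9) is at least $b/(n+b-1)$.

For the tree $T_0$ on $A\cup B$, each pair gives either one block or only singleton blocks, so $U=\frac12(n-b-1)K$. All of $A$ attaches to one edge of $T_0|_B$. The proof of Lemma 4 compares the scores separately for each triple $\tau$ and for each remaining quartet. It therefore applies to the restricted score, with $\rho(T_0)=U/(bK)$, and gives a profile attaining $b/(n+b-1)$. □
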